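\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Hellinger Distance and Averaged Root Densities:\\ A Short Proof of Efficiency for the Hierarchical Hellinger Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the Bernstein--von Mises theorem of Wu and Hooker for the hierarchical Hellinger posterior, and of the efficiency of its mean. That posterior is a mixture with one component for each nonparametric density. We use Jensen's inequality to replace the mixture by the single posterior attached to the average root density, which is then handled by dominated convergence. Convergence in total variation follows under fewer assumptions than were originally imposed, in any dimension, and with a truncated quadratic weight. For the first-moment version we obtain a necessary and sufficient condition, which is automatic for bounded parameter spaces and for sub-Gaussian priors. The original condition, a finite prior mean, is not sufficient on an unbounded parameter space: we give an example in which the posterior mean diverges.
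\end{abstract}

\section{Introduction}

This paper revisits the efficiency theory for the hierarchical model of \citet{WH13}, cited below as WH. Their main result, Theorem 5 there, says that the hierarchical Hellinger posterior is asymptotically normal with the inverse Fisher information as its variance. Its part (i) asserts convergence in total variation. Its part (ii) adds a first-moment weight, and gives the efficiency of the posterior mean (their Theorem 6). We aim at a proof that is short and self-contained.

Throughout, $X_1,\ldots,X_n$ are independent with density $f_{\theta_0}$, a member of a family $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$. The parameter has a prior probability density $\pi$. A second prior $\Pi$, on the set $\mathscr G$ of all densities, has posterior $\Pi_n$ and posterior mean $g_n^*=\int g\,d\Pi_n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$, and put
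\[
D_H(g,h)=\|\sqrt g-\sqrt h\|^2,\qquad s_\theta=\sqrt{f_\theta},\qquad s_0=s_{\theta_0}.
\]

On the frequentist side, \citet{Beran77} showed that projecting the square root of a kernel estimate onto $\{s_\theta\}$ gives an efficient estimator. \citet{HV14} obtained a Bayesian counterpart by using $e^{-2nD_H(g,f_\theta)}$ as a likelihood, with $g$ a kernel estimate. WH average the resulting posterior over $g\sim\Pi_n$. Their argument follows the classical scheme of a third-order expansion and three regions of integration \citep[see][]{GR03}. It removes the average by substituting $f_{\theta_0}$ for $g$, a step that consistency alone does not justify, because the exponent carries a factor $n$. Their later paper \citep{WH18} studies other procedures, and we know of no second proof for the hierarchical one.

More recently, \citet[Theorem 4]{Miller21} gave a concise dominated convergence proof for a single generalized posterior, assuming a quadratic expansion with cubic remainder and a separation condition. Averages of conditional posteriors are now called cut posteriors. \citet{PKJ} adapt Miller's proof to parametric cut posteriors, where the conditional normalizing constant becomes part of the criterion to be analyzed; see also \citet{FN22}.

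Our proof expands neither the individual components of the mixture nor their normalizing constants. It rests on the fact that $D_H(g,f_\theta)=2-2\langle s_\theta,\sqrt g\rangle$ is affine in $\sqrt g$. Every component is therefore an exponential tilt of one density, and the tilting functions average to zero. Jensen's inequality then bounds the distance from the mixture to that density, for every $n$ and without any smoothness. The proof of posterior normality needs no third derivative and no limit law or rate for a point estimator.

Section 2 states the assumptions and treats the estimator at which the posterior is centered. Section 3 proves the main theorem. Part (i) of the WH theorem is obtained in full, and so is part (ii) when $\Theta$ is compact, as in \citet{Beran77}, or $\pi$ is sub-Gaussian. In general part (ii) is false as claimed. We give the exact condition under which it holds, and a counterexample in the Appendix, on which no other proof depends. Section 4 is a brief discussion.

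\section{One-step methods}

We work under the following assumptions.
\begin{itemize}
\item[(H1)] For every $\delta>0$, $\inf_{|\theta-\theta_0|>\delta}\|s_\theta-s_0\|>0$.
\item[(H2)] The point $\theta_0$ is interior to $\Theta$. Near $\theta_0$ the map $\theta\mapsto s_\theta\in L_2$ has a Lipschitz derivative $\dot s_\theta$. The Fisher information $I=4\int\dot s_0\dot s_0^T$, where $\dot s_0=\dot s_{\theta_0}$, is nonsingular.
\item[(H3)] In probability, $\int D_H(g,f_{\theta_0})\,d\Pi_n\to0$ and $n\int D_H(g,g_n^*)\,d\Pi_n\to0$.
\item[(H4)] The density $\pi$ is continuous and positive at $\theta_0$.
\end{itemize}
One more assumption is used only for the sampling distribution of estimators.
\begin{itemize}
\item[(H5)] For every $\sigma\in L_2$ with $\sigma\perp s_0$, $\sqrt n\langle\sigma,\sqrt{g_n^*}-s_0\rangle\to N(0,\|\sigma\|^2/4)$ in distribution.
\end{itemize}

\begin{remark}\label{rem:hyp}
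All five follow from the hypotheses of Theorem 5 of WH, which has $d=1$. Condition (H1) is their I1. Since $D_H\le2$, (H3) consists of the hypotheses of their Theorems 1 and 3. Condition (H4) is contained in their (C5), and (H5) is their A2, with the variance normalized as in their Lemma 1. As for (H2), their A1 makes $\theta_0$ interior, $s_\theta$ twice differentiable, and $\langle\ddot s_{\theta_0},s_0\rangle=-I/4$ nonzero. Their (B1) makes $\langle\ddot s_\theta,\sqrt g\rangle$ continuous near $\theta_0$ for every $g$. Root densities span $L_2$, so $\|\ddot s_\theta\|$ is bounded near $\theta_0$ by the uniform boundedness principle.

We do not use their (C1)--(C4). Conditions (C2)--(C4) cannot hold as printed; for example, (C4) asks that $[l(\theta)-l(\theta_0)]/n\le-\epsilon$ for a function with $0\le l\le2$. Where it matters, namely in Proposition \ref{prop}, we read (C2) and (C3) as the usual score and information conditions on $f_\theta$, and (C4) with $-2nl$ in place of $l$. In that form (C4) follows from (H1) and (H3).
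\end{remark}

The one-step estimator $\hat\theta$, called $\hat\theta_2$ by WH, is a measurable minimizer of $\int D_H(g,f_\theta)\,d\Pi_n$. Define the average root density and its scaled variance by
\[
\bar s=\int\sqrt g\,d\Pi_n\in L_2,\qquad V_n=n\int\|\sqrt g-\bar s\|^2\,d\Pi_n .
\]
For every $v\in L_2$,
\[
\int\|\sqrt g-v\|^2\,d\Pi_n=\|v-\bar s\|^2+V_n/n .
\]
Taking $v=s_\theta$ shows that $s_{\hat\theta}$ is a point of the model nearest to $\bar s$. Taking $v=s_0$ and $v=\sqrt{g_n^*}$, we obtain from (H3) that
\begin{equation}\label{eq:basic}
\|\bar s-s_0\|\to0,\qquad V_n\to0,\qquad \sqrt n\,\|\bar s-\sqrt{g_n^*}\|\to0
\end{equation}
in probability. Every subsequence has a further subsequence along which these limits hold almost surely. To prove convergence in probability we may therefore fix the data sequence and treat \eqref{eq:basic} as ordinary limits. We do so in Lemma \ref{lem} and in the proof of Theorem \ref{thm:main}.

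From now on $\theta\in\Theta$ and $t$ are related by $\theta=\hat\theta+t/\sqrt n$. Suppressing the index $n$, let
\begin{gather*}
r=\bar s-s_{\hat\theta},\qquad \tau(t)=\min(|t|^2,n),\\
Y(t)=n\|s_\theta-s_{\hat\theta}\|^2,\qquad Q(t)=n\|s_\theta-\bar s\|^2-n\|r\|^2 .
\end{gather*}
The next lemma is an approximate Pythagorean identity, valid on all of $\Theta$. Estimates of this kind are familiar for sets of positive reach \citep{Federer59}.

\begin{lemma}\label{lem}
Assume (H1), (H2) and $\|\bar s-s_0\|\to0$. Then $\hat\theta\to\theta_0$, $\|r\|\to0$, and $Y(t)\to t^TIt/4$ for each $t$. Moreover, there are $c>0$ and $\epsilon_n\to0$ such that, for large $n$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:geom}
\langle\dot s_{\hat\theta},r\rangle=0,\qquad Y\ge c\tau,\qquad |Q-Y|\le\epsilon_nY .
\end{equation}
\end{lemma}

{\sc Proof.}
By minimality, $\|r\|\le\|\bar s-s_0\|\to0$. Hence $s_{\hat\theta}\to s_0$, and $\hat\theta\to\theta_0$ by (H1). The minimum is thus eventually interior, which gives $\langle\dot s_{\hat\theta},r\rangle=0$.

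By (H2), for $\theta$ in a fixed ball $B$ about $\theta_0$ and large $n$,
\begin{equation}\label{eq:taylor}
\|s_\theta-s_{\hat\theta}-(\theta-\hat\theta)^T\dot s_{\hat\theta}\|\le L|\theta-\hat\theta|^2 .
\end{equation}
This gives the limit of $Y(t)$. Since $I$ is nonsingular, it also bounds $\|s_\theta-s_{\hat\theta}\|$ below by a constant multiple of $|\theta-\hat\theta|$ on $B$, if $B$ is small enough. Off $B$, both $\|s_\theta-s_{\hat\theta}\|$ and $|\theta-\hat\theta|$ are bounded away from zero, the former by (H1). Therefore $Y\ge c\tau$.

Finally, $Q-Y=-2n\langle s_\theta-s_{\hat\theta},r\rangle$. The inner product has modulus at most $2\|r\|$ everywhere. On $B$ it has modulus at most $L|\theta-\hat\theta|^2\|r\|$, by \eqref{eq:taylor} and $\langle\dot s_{\hat\theta},r\rangle=0$. So $|Q-Y|\le C\|r\|\tau\le(C/c)\|r\|Y$ for a constant $C$. $\Box$

\medskip
The efficiency of $\hat\theta$ now follows from the normal equation, as in \citet{Beran77}.

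\begin{theorem}\label{thm:one}
Under (H1)--(H3) and (H5), $\sqrt n(\hat\theta-\theta_0)\to N(0,I^{-1})$ in distribution.
\end{theorem}

{\sc Proof.}
By Lemma \ref{lem} and (H2), with probability tending to one,
\begin{align*}
\langle\dot s_0,\bar s-s_0\rangle
&=\langle\dot s_0,s_{\hat\theta}-s_0\rangle+\langle\dot s_0-\dot s_{\hat\theta},r\rangle\\
&=\tfrac14I(\hat\theta-\theta_0)+o_P(|\hat\theta-\theta_0|).
\end{align*}
The components of $\dot s_0$ are orthogonal to $s_0$, since $\|s_\theta\|=1$. By (H5) and the last limit in \eqref{eq:basic}, $\sqrt n$ times the left side converges to $N(0,I/16)$. As $I$ is nonsingular, this gives first $\hat\theta-\theta_0=O_P(n^{-1/2})$ and then the assertion. $\Box$

\section{Hierarchical Method}

The hierarchical Hellinger posterior has density
\[
\Pi^H(\theta)=\int_{\mathscr G}
\frac{\pi(\theta)e^{-2nD_H(g,f_\theta)}}{\int\pi(\eta)e^{-2nD_H(g,f_\eta)}\,d\eta}\,\Pi_n(dg).
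\]
Let $\pi^*$ be the density on $\mathbb R^d$ of $t=\sqrt n(\theta-\hat\theta)$ under $\Pi^H$, and let $\varphi$ be the $N(0,I^{-1})$ density.

\begin{theorem}\label{thm:main}
Assume (H1)--(H4). All limits below are in probability.
\begin{itemize}
\item[(i)] We have
\[
\int\bigl(1+\min(|t|^2,n)\bigr)\,|\pi^*(t)-\varphi(t)|\,dt\to0 .
\]
\item[(ii)] We have
\begin{equation}\label{eq:first}
\int(1+|t|)\,|\pi^*(t)-\varphi(t)|\,dt\to0
\end{equation}
if and only if, for some (equivalently, every) $K>0$,
\begin{equation}\label{eq:tail}
\int_{|t|>Kn}|t|\,\pi^*(t)\,dt\to0 .
\end{equation}
In particular, \eqref{eq:first} holds if $\Theta$ is bounded, or more generally if $\int e^{a|\theta|^2}\pi(\theta)\,d\theta<\infty$ for some $a>0$.
\end{itemize}
\end{theorem}

{\sc Proof.}
Let $u_n(t)=\pi(\theta)e^{-2Q(t)}$, taken to be zero when $\theta\notin\Theta$. Then $\bar q=u_n/\int u_n$ is the posterior density of $t$ obtained by putting $\bar s$ in place of $\sqrt g$. Write $\bar E$ for expectation under $\bar q$, and let $w=c(1+\tau)/2$. For (i) we show that $\int w|\pi^*-\bar q|$ and $\int w|\bar q-\varphi|$ tend to zero.

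\smallskip
\emph{Step 1: from the mixture to $\bar q$.} Expanding $\|s_\theta-\sqrt g\|^2$ about $\bar s$ and cancelling factors free of $t$, we find $\pi^*=\int q_g\,d\Pi_n$, where
\[
q_g=\frac{e^{U_g}\,\bar q}{\bar Ee^{U_g}},\qquad U_g(t)=4n\langle s_\theta-s_{\hat\theta},\sqrt g-\bar s\rangle .
\]
For $0<\lambda\le1$, the definition of $\bar s$ and the Cauchy--Schwarz inequality give
\[
\int U_g\,d\Pi_n=0,\qquad U_g\le\lambda^2Y+4\lambda^{-2}n\|\sqrt g-\bar s\|^2 .
\]
Put $\psi=w\,\mathrm{sign}(\pi^*-\bar q)$. For fixed $n$, the functions $\psi$, $Y$ and $U_g$ are bounded, uniformly in $g$. Two applications of Jensen's inequality yield
\begin{align*}
\lambda\int\psi q_g\le\log\int e^{\lambda\psi}q_g
&=\log\bar Ee^{\lambda\psi+U_g}-\log\bar Ee^{U_g}\\
&\le\log\bar Ee^{\lambda\psi+\lambda^2Y}+4\lambda^{-2}n\|\sqrt g-\bar s\|^2-\bar EU_g .
\end{align*}
The power series in $\lambda$ shows that $e^{\lambda\psi+\lambda^2Y}\le1+\lambda\psi+\lambda^2e^{w+Y}$, so the last logarithm is at most $\lambda\bar E\psi+\lambda^2\bar Ee^{w+Y}$. Now average over $\Pi_n$. The term $\bar EU_g$ disappears, and we are left with
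\begin{equation}\label{eq:mix}
\int w|\pi^*-\bar q|=\int\psi\pi^*-\bar E\psi\le\lambda\,\bar Ee^{w+Y}+4\lambda^{-3}V_n .
\end{equation}

\smallskip
\emph{Step 2: from $\bar q$ to $\varphi$.} By Lemma \ref{lem} and (H4), $u_n(t)\to u(t)=\pi(\theta_0)e^{-t^TIt/2}$ for each $t$. For large $n$, \eqref{eq:geom} gives $2Q\ge7Y/4$ and $w\le(c+Y)/2$, so
\[
wu_n\le e^{w+Y}u_n\le e^{c/2}\,\pi(\theta)\,e^{-c\tau/4}.
\]
Choose $\delta\in(0,1)$ so that $\pi$ is bounded within distance $2\delta$ of $\theta_0$. On $|t|\le\delta\sqrt n$ the right side is at most a constant times $e^{-c|t|^2/4}$. Its integral over $|t|>\delta\sqrt n$ is at most $e^{c/2}n^{d/2}e^{-c\delta^2n/4}$, which tends to zero. Hence $\int e^{w+Y}u_n$ is bounded, and $\int w|u_n-u|\to0$ by dominated convergence. In particular $\int u_n\to\int u>0$. Normalizing, we get
\[
\bar Ee^{w+Y}=O(1),\qquad\int w|\bar q-\varphi|\to0 .
\]
Letting $n\to\infty$ and then $\lambda\to0$ in \eqref{eq:mix} completes the proof of (i).

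\smallskip
\emph{Step 3: first moments.} On $|t|\le Kn$ we have $1+|t|\le(2+K)(1+\tau)$, so by (i) this region contributes $o(1)$ to \eqref{eq:first}. The integral of $(1+|t|)\varphi$ over its complement tends to zero. This proves the equivalence in (ii).

Suppose that $\int e^{a|\theta|^2}\pi<\infty$. Since $0\le D_H\le2$, we have $\Pi^H\le e^{4n}\pi$. For large $n$, $|t|>Kn$ implies $|\theta|>K\sqrt n/2$ and $|t|\le C\sqrt n\,e^{a|\theta|^2/2}$. The integral in \eqref{eq:tail} is therefore $O(\sqrt n\,e^{4n-aK^2n/8})$, which tends to zero when $aK^2>32$. $\Box$

\medskip
We turn to the posterior mean $\tilde\theta=\int\theta\,\Pi^H(\theta)\,d\theta$, called $\hat\theta_4$ by WH.

\begin{theorem}\label{thm:mean}
Assume (H1)--(H4) and \eqref{eq:tail}. Then $\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability. If (H5) also holds, then $\sqrt n(\tilde\theta-\theta_0)\to N(0,I^{-1})$ in distribution.
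\end{theorem}

{\sc Proof.}
We have $\sqrt n(\tilde\theta-\hat\theta)=\int t\,(\pi^*-\varphi)\,dt$. Apply \eqref{eq:first} and Theorem \ref{thm:one}. $\Box$

\begin{remark}
In place of \eqref{eq:tail}, WH assume only their condition (C6), that $\int|\theta|\pi<\infty$. This does control the densities $g$ near the truth. If $\|\sqrt g-\bar s\|\le c/32$, then $|U_g|\le cn/4$, so $q_g\le e^{cn/2}\bar q\le Ce^{-cn/2}\pi(\theta)$ for $|t|\ge\sqrt n$. Under (C6) such $g$ contribute $O(n^{(d+1)/2}e^{-cn/2})$ to \eqref{eq:tail}. Our proofs apply to any random probability measure $\Pi_n$. Thus (C6) suffices when $\Pi_n$ is a point mass at a consistent density estimate, the case of \citet{HV14}. In a mixture, however, a distant $g$ of exponentially small weight can have an exponentially large conditional mean.
\end{remark}

\begin{proposition}\label{prop}
Let $f_\theta$ be the $N(\theta,1)$ density, $\Theta=\mathbb R$ and $\theta_0=0$. There are priors $\Pi$ and $\pi$, not depending on $n$, such that (H1)--(H5) hold and $\pi$ is continuous and positive with $\int|\theta|\pi<\infty$, but $\tilde\theta\to+\infty$ in probability.
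\end{proposition}

The proof is in the Appendix. The normal family meets the regularity conditions that WH place on the model, read as in Remark \ref{rem:hyp}. So their Theorems 5(ii) and 6 cannot be proved from (C6).

\section{Discussion}

The hierarchical structure enters the proof only through \eqref{eq:mix}. That inequality uses no differentiability, and it measures the spread of the nonparametric posterior by the single number $V_n$. The correction to the theorem of WH concerns only moments. For example, coordinatewise posterior medians are efficient under (H1)--(H5) with no tail condition, by Theorems \ref{thm:one} and \ref{thm:main}(i).

The second half of (H3), inherited from WH, is restrictive. It forces the posterior variance of $\sqrt n\langle\dot s_0,\sqrt g\rangle$ to vanish. It therefore excludes priors under which this functional has a nondegenerate normal posterior limit, of the kind studied by \citet{CR15}. We have not treated that regime. Nor have we treated the outlier rejection theorem of WH, a separate statement at fixed sample size.

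\noindent\emph{Sources of the techniques.} Controlling a weighted total variation distance through an exponential moment, as in Step 1 of Theorem \ref{thm:main}, is the idea behind the inequalities of \citet{BV05}. Step 2 is the classical Laplace argument, in the dominated convergence form used by \citet{Miller21}. In the Appendix, the use of densities with holes is in the spirit of \citet{BSW99}, and the square root bound on a sum of likelihood ratios follows \citet{Walker04}.

\section*{Appendix}

{\sc Proof of Proposition \ref{prop}.}
Conditions (H1) and (H2) are clear. The prior $\Pi$ will be discrete, with two families of atoms. The first secures (H3) and (H5), and the second makes the mean diverge. Let $P_0=N(0,1)$ and $\Lambda_n(g)=\prod_{i\le n}g(X_i)/f_0(X_i)$.

\smallskip
\emph{The priors.} Let $\chi_1,\chi_2,\ldots$ be a uniformly bounded orthonormal basis of $L_2(P_0)$, for example the cosine basis composed with the normal distribution function. For each integer $m\ge m_0$, called a level, put $k=k_m=\lfloor(\log\log m)^{1/2}\rfloor$. There are at most $\log m$ sign matrices $\varepsilon\in\{\pm1\}^{k\times k}$. Since $P_0$ has no atoms, we can choose sets $A_{m\varepsilon}\subset\mathbb R$, mutually independent under $P_0$, with
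\[
P_0(A_{m\varepsilon})=p_m=1-m^{-1/m^4}\le m^{-4}\log m .
\]
Define densities $g_{m\varepsilon}$, with normalizing constants $\gamma_{m\varepsilon}$, by
\[
\xi_{m\varepsilon}=k^{-1/2}\sum_{i,j\le k}\varepsilon_{ij}\chi_i,\qquad
\sqrt{g_{m\varepsilon}}=\gamma_{m\varepsilon}\,s_0\,(1-\mathbf 1_{A_{m\varepsilon}})\Bigl(1+\frac{\xi_{m\varepsilon}}{2m^2}\Bigr).
\]
Here $\sup|\xi_{m\varepsilon}|=O(k^{3/2})$, and $m_0$ is so large that $k\ge1$ and the last factor exceeds $1/2$. Both $\gamma_{m\varepsilon}-1$ and, off $A_{m\varepsilon}$, $\log(g_{m\varepsilon}/f_0)$ are uniformly $O(m^{-2}\log m)$.

Let $b=11/2$ and $h_j=\frac15f_0+\frac45f_{b^j}$ for $j\ge1$. Give $g_{m\varepsilon}$ the weight $\exp(-m^{7/2})$ and $h_j$ the weight $j^{-3}$, and let $\Pi$ be proportional to these weights. Finally, let
\[
\pi(\theta)\propto\sum_{j\ge1}j^{-2}b^{-j}f_0(\theta-b^j).
\]
This density is continuous and positive and has a finite first moment.

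\smallskip
\emph{Condition (H3).} Say that $g_{m\varepsilon}$ survives if none of $X_1,\ldots,X_n$ lies in $A_{m\varepsilon}$; otherwise its likelihood is zero. With $\nu=n^{1/4}$, these events are independent and have probabilities $\rho_m=m^{-(\nu/m)^4}$. For $0<\delta<1$,
\[
\sum_{m_0\le m\le(1-\delta)\nu}\rho_m\log m\to0,\qquad
\sum_{(1+\delta)\nu\le m\le(1+2\delta)\nu}\rho_m\to\infty .
\]
The first limit holds by dominated convergence, because there $\rho_m\le m^{-(1-\delta)^{-4}}$. The second holds because there $\rho_m\ge m^{-(1+\delta)^{-4}}$. Hence the lowest level $J$ containing a survivor satisfies $J/\nu\to1$ in probability.

For $\nu/2\le m\le2\nu$ we have $\rho_m=O(n^{-1/64})$. Given that such a level has a survivor, it has a second with probability $O(n^{-1/64}\log n)$. So the event $\Omega_n$ that $\nu/2\le J\le2\nu$ and level $J$ has exactly one survivor, say $G$, has probability tending to one. Given $\Omega_n$ and $J$, the sign matrix of $G$ is uniformly distributed, by symmetry.

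On $\Omega_n$, every survivor has $|\log\Lambda_n|=O(n^{1/2}\log n)$. For large $n$ the levels above $J$ have total weight at most $\exp(-J^{5/2})$ times that of $G$, and $J^{5/2}$ is of order $n^{5/8}$. Their posterior mass is therefore $o(1/n)$. Also, the weight of $G$ times $\Lambda_n(G)$ is at least $\exp(-O(n^{7/8}))$.

For the second family, $\langle s_\theta,s_\eta\rangle=e^{-(\theta-\eta)^2/8}$ and $\sqrt y\le\sqrt{x+y}\le\sqrt x+\sqrt y$ give
\begin{equation}\label{eq:aff}
0\le\langle s_\theta,\sqrt{h_j}\rangle-\tfrac2{\sqrt5}\,e^{-(\theta-b^j)^2/8}\le\tfrac1{\sqrt5}.
\end{equation}
In particular $\langle s_0,\sqrt{h_j}\rangle\le1/2$, so
\[
E\Bigl(\sum_jj^{-3}\Lambda_n(h_j)\Bigr)^{1/2}\le\sum_jj^{-3/2}\langle s_0,\sqrt{h_j}\rangle^n=O(2^{-n}).
\]
It follows that $\Pi_n\{G\}=1-o_P(1/n)$, and hence
\begin{equation}\label{eq:close}
D_H(g_n^*,G)\le\int|g_n^*-G|=o_P(1/n).
\end{equation}
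Since also $D_H(G,f_0)\to0$ in probability and $D_H\le2$, (H3) holds.

\smallskip
\emph{Condition (H5).} Let $\sigma\perp s_0$, and write $\gamma,\xi,A$ for the objects defining $G$. Then
\[
\frac{\sqrt n}{\gamma}\langle\sigma,\sqrt G\rangle
=\frac{\sqrt n}{2J^2}\bigl(\langle\sigma,s_0\xi\rangle-\langle\sigma,s_0\xi\mathbf 1_A\rangle\bigr)-\sqrt n\,\langle\sigma,s_0\mathbf 1_A\rangle,
\]
where $\gamma$ and $\sqrt n/J^2$ tend to one in probability. Given $\Omega_n$ and $J$, the variable $\langle\sigma,s_0\xi\rangle$ is a sum of independent centered terms bounded by $\|\sigma\|k_J^{-1/2}$. Its variance is $\sum_{i\le k_J}\langle\sigma,s_0\chi_i\rangle^2\to\|\sigma\|^2$, so it converges to $N(0,\|\sigma\|^2)$ by Lindeberg's theorem. The second inner product has modulus at most $\|\sigma\|\sqrt{p_J}\sup|\xi|\to0$.

For the third, the functions $s_0(\mathbf 1_{A_{m\varepsilon}}-p_m)$ are orthogonal, with squared norms at most $p_m$. Bessel's inequality gives $\sum_{m,\varepsilon}\langle\sigma,s_0\mathbf 1_{A_{m\varepsilon}}\rangle^2/p_m\le\|\sigma\|^2$. As $G=g_{m\varepsilon}$ has probability at most $\rho_m$,
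\[
E\bigl[n\langle\sigma,s_0\mathbf 1_A\rangle^2;\Omega_n\bigr]
\le n\|\sigma\|^2\max_{\nu/2\le m\le2\nu}\rho_mp_m=O(n^{-1/64}\log n).
\]
Together with \eqref{eq:close}, this proves (H5).

\smallskip
\emph{Divergence of the mean.} Given $g=h_n$, the posterior of $\theta$ is proportional to $\pi(\theta)\exp(4n\langle s_\theta,\sqrt{h_n}\rangle)$. By \eqref{eq:aff}, the integral of this function over $\theta\le b^n/2$ is $O(e^{4n/\sqrt5})$. Its integral over $|\theta-b^n|\le1/n$ is at least a constant times $n^{-3}b^{-n}e^{8n/\sqrt5}$. Since $b<e^{4/\sqrt5}=5.98\ldots$, the conditional probability of $\theta>b^n/2$ tends to one.

Let $Z_n$ be the sum, over all atoms, of weight times $\Lambda_n$. Its expectation is the total weight, so $Z_n=O_P(1)$. As $h_n\ge f_0/5$, we have $\Pi_n\{h_n\}\ge n^{-3}5^{-n}/Z_n$. For large $n$, therefore,
\[
\int_0^\infty\theta\,\Pi^H(\theta)\,d\theta\ge\frac{b^n}{4}\,\Pi_n\{h_n\}\ge\frac{(11/10)^n}{4n^3Z_n}.
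\]
On the negative half-line $\Pi^H\le e^{4n}\pi\le e^{4n}f_0$, so
\[
\int_{-\infty}^0|\theta|\,\Pi^H(\theta)\,d\theta\le3\sqrt n+e^{4n}\int_{3\sqrt n}^\infty xf_0(x)\,dx\le3\sqrt n+1 .
\]
Hence $\tilde\theta\to+\infty$ in probability. $\Box$

\end{document}
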